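# Tracy–Widom fluctuations at the tail of the exclusive queueing process

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the divergent phase of the parallel-update exclusive queueing process (EQP), a domain wall formula predicts the system length $L_t$ from the number of arrivals. We ask how large the error of this prediction is when the arrivals are known. For hopping probability $0<p<1$, arrival probability $\alpha\neq p$ and an initially empty queue, we answer this for almost every arrival sequence. If $\alpha<p$ and the service probability exceeds an explicit threshold, the error is of order $t^{1/3}$ and has the GSE Tracy–Widom limit law. At the threshold the law is GOE, and below it the error is Gaussian of order $t^{1/2}$. If $\alpha>p$ the error stays bounded. The GSE law is produced by the free end of the queue, which acts as a hard wall for a last passage problem.

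## I. Introduction

Customers in a real queue occupy space and need time to close up. The EQP [1,2] describes this by a totally asymmetric simple exclusion process (TASEP) in which each new customer joins directly behind the last one. Its stationary state and the boundary of its convergent phase are known exactly [1,3].

Arita and Schadschneider [4] studied the dynamics through the domain wall formula $\langle L_t\rangle\simeq(\alpha-J)t/\rho$, where $\rho$ and $J$ are a bulk density and current. They verified it in the divergent phase for deterministic hopping, $p=1$, where the time-dependent state is explicit [4,5]. For $p<1$ their simulations disagreed with it. They later obtained corrected velocities from a rarefaction wave ansatz supported by simulations [6], and studied the critical line numerically [7].

For $p<1$ these works treat the dynamics through averages. Here we read the domain wall formula as a prediction for a single realization. *If we count the arrivals, how accurately do we know the length of the queue?* For an overloaded ordinary queue the remaining uncertainty is Gaussian and of order $\sqrt t$. We show that in a large part of the divergent phase of the EQP it is of order $t^{1/3}$, with the GSE Tracy–Widom law. A central limit theorem for $L_t$ follows.

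The closest earlier result is the GSE–GOE–Gaussian transition of Baik and Rains [8] on the diagonal of half-space last passage percolation; see also [9,10]. In the EQP that diagonal represents the server. The tail lies at a macroscopic distance from it, where the half-space model with a weak boundary has GUE fluctuations [9]. The GSE law appears because holes are lost when they pass the last customer. This creates a second wall, which is tilted, rough and generated by the process itself. We compare it with a straight wall, and identify the straight-wall law using [8] and the Airy sheet limit of Dauvergne and Virág [11].

Section II defines the model and Sec. III states the result. Section IV collects estimates on passage times, Sec. V gives the proof, and Sec. VI concludes. The estimates that do not involve the queue are derived in the appendices.

## II. Model

Sites are numbered $1,2,\dots$ from the server. The length $L_t$ is the position of the last customer, and $L_0=0$. In step $t$ the following happen independently, on the basis of the configuration at time $t-1$:

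- a customer is placed on site $L_{t-1}+1$ with probability $\alpha$;
- each customer with an empty site in front advances with probability $p$;
- a customer on site 1 leaves with probability $\beta$.

We assume $0<p<1$ and $0<\beta\le1$, and put $q=1-p$, $\beta_c=1-\sqrt q$ and
$$\rho(u)=\frac{p-u}{p-u^2},\qquad J(u)=u\rho(u).\tag{1}$$
These are the density and current of a homogeneous state with mean customer speed $u$. The function $J$ increases on $(0,\beta_c)$. We work in the divergent phase $\alpha_c<\alpha<1$, where $\alpha_c=J(\min\{\beta,\beta_c\})$.

Let $a_i$ be the arrival time of customer $i$, with $a_0=0$, and let $A_t$ count the arrivals up to time $t$. For $1\le j\le i$, the *cell* $(i,j)$, in column $i$ and row $j$, stands for customer $i$ on site $i-j+1$. Let $\Omega$ be the set of cells that are actually visited. It contains the diagonal, and with $(i,j)$ it contains $(i,j')$ for $j\le j'\le i$. On $\Omega$ let $T(i,j)$ be the step in which the customer leaves that site, and put $T=-\infty$ elsewhere.

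Customer $i$ visits site $x\ge2$ exactly when customer $i-1$ is on a site $\ge x-1$ at time $a_i-1$. Hence, for $j<i$,
$$(i,j)\in\Omega\iff T(i-1,j)\ge a_i .\tag{2}$$
Take independent geometric variables on $\{1,2,\dots\}$: $w_{ij}$ of mean $1/p$ for $(i,j)\in\mathbb Z^2$, and $\omega_{ii}$ of mean $1/\beta$. Put $\omega_{ij}=w_{ij}$ on the *bulk* cells $1\le j<i$. Using these as waiting times, we have on $\Omega$
$$T(i,j)=\omega_{ij}+\max\{a_i,\,T(i-1,j),\,T(i,j-1)\}.\tag{3}$$
The length is recovered from
$$L_t>A_t-k\iff T(A_t,k)>t\qquad(1\le k\le A_t).\tag{4}$$

A path takes unit steps up or to the right. Its weight, $\omega(\pi)$ or $w(\pi)$, is the sum over its cells other than the first. If $\pi$ starts at $y\in\Omega$, its *clock* at $z\in\pi$ is $T(y)$ plus the $\omega$-weight collected up to $z$. Equations (2) and (3) give two rules.

**(P1)** Along a path in $\Omega$, $T$ is at least the clock. A path in $\{j\le i\}$ that starts in $\Omega$ stays in $\Omega$ if its clock is at least $a_{i+1}$ whenever it steps from column $i$ to column $i+1$.

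**(P2)** Every $v\in\Omega$ is reached from some $(m,m)$ by a path in $\Omega$ that has no other diagonal cell and along which $T$ equals the clock.

## III. Domain wall picture and its fluctuations

For $\alpha<p$ define
$$u_\alpha=p-\sqrt{\frac{pq\,\alpha}{1-\alpha}},\qquad u=\min\{\beta,u_\alpha\}.\tag{5}$$
Since $u_\alpha<\beta_c$ is equivalent to $\alpha>J(\beta_c)$, we have $0<u<\beta_c$ in the divergent phase. For $\alpha>p$ put $u=0$. The error of the domain wall formula is
$$R_t=L_t-\frac{A_t-J(u)\,t}{\rho(u)} .\tag{6}$$

We normalize the Tracy–Widom laws as in [8]. With $F_2$ the GUE law and $f$ the positive Hastings–McLeod solution of Painlevé II,
$$F_1(x)=\sqrt{F_2(x)}\,e^{-\frac12\int_x^\infty f},\qquad F_4(x)=\sqrt{F_2(x)}\,\cosh\Big(\tfrac12\int_x^\infty f\Big).$$

**Theorem.** *Let $0<p<1$, $0<\beta\le1$, $\alpha_c<\alpha<1$ and $\alpha\ne p$, and start from the empty queue. For almost every arrival sequence, the following hold conditionally on that sequence as $t\to\infty$.*

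*(i) If $\alpha<p$ and $\beta>u_\alpha$, then*
$$\mathbb P(R_t\le\Gamma t^{1/3}x)\to F_4(x),\qquad \Gamma=\frac{[\alpha pq\,u^2(1-u)^2]^{1/3}}{p-u}.$$

*(ii) If $\alpha<p$ and $\beta=u_\alpha$, then $\mathbb P(R_t\le\Gamma t^{1/3}x)\to F_1(x)$.*

*(iii) If $\alpha<p$ and $\beta<u_\alpha$, then $R_t/\sqrt t$ converges in law to a centered Gaussian with variance*
$$\Delta=\beta(1-\beta)\Big[1-\alpha-\frac{\alpha pq}{(p-\beta)^2}\Big].$$

*(iv) If $\alpha>p$, then $R_t=L_t-A_t$ is almost surely eventually constant.*

Case (i) contains the whole maximal-current-divergent phase ($\beta>\beta_c$) with $\alpha<p$, and part of the high-density-divergent phase. Both divergent examples simulated in [4], with $\alpha=0.75$, $p=0.84$ and $\beta=0.4$ or $0.8$, belong to it. For them $u\approx0.205$ and $\Gamma\approx0.219$.

The conditional limits do not depend on the arrivals. Thus the scaled error is asymptotically independent of $(A_t-\alpha t)/\sqrt t$, and without conditioning
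$$\frac{L_t-Vt}{\sqrt t}\Rightarrow\mathcal N\Big(0,\ \frac{\alpha(1-\alpha)}{\rho(u)^2}+\Delta\Big),\qquad V=\frac{\alpha-J(u)}{\rho(u)},\tag{7}$$
where $\Delta$ is replaced by $0$ outside case (iii). The velocity $V$ is the one predicted in [6], whose regions I, II and III correspond to (iii), (i) and (iv).

As a check, setting $p=1$ formally in case (iii) turns the variance in (7) into $\alpha+(1-\alpha)\beta-V^2$. This is the value given by the exact master equation for the length in [4].

## IV. Passage times

In this section $u\in(0,\beta_c]$ is a free parameter. Define
$$\lambda(i,j)=\frac{1-u}{p-u}\,i+\frac ju,\qquad \kappa=\frac{qu^2}{(p-u)^2},\qquad h(i,j)=j-\kappa i .$$
We call $h$ the *offset*. We have $\kappa\le1$, with equality only for $u=\beta_c$, and
$$\lambda(1,1)=\frac1{J(u)},\qquad\lambda(1,\kappa)=1+\frac{pq}{(p-u)^2}.\tag{8}$$

A bar denotes centering by $\lambda$. Thus $\bar T(z)=T(z)-\lambda(z)$, and $\bar w(\pi)=w(\pi)-\lambda(z'-z)$ for a path from $z$ to $z'$. We write $|(i,j)|=|i|+|j|$. Constants $c,C>0$ depend only on the parameters, and $\ell$ denotes a power of $\log n$. All three may change from line to line. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$.

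### A. Full plane and straight wall

Let $G(z,z')$ be the largest $w$-weight of a path from $z$ to $z'$. The *geodesic* is the uppermost maximizing path. Geodesics between two given columns are ordered if their endpoints are.

The limit shape is $g(i,j)=(i+j+2\sqrt{qij})/p$ [12], and
$$\lambda(i,j)-g(i,j)=\frac{p-u}{pu}\big(\sqrt j-\sqrt{\kappa i}\big)^2 .\tag{9}$$
In the direction $(1,\kappa)$, the GUE fluctuations of [12] over $n$ columns have scale $\sigma n^{1/3}$, where
$$\sigma^3=\frac{pq(1-u)^2}{u(p-u)^3}.$$

**Lemma 1.** *Let $z\le z'$, $r=|z'-z|\ge1$, $h=h(z'-z)$ and $K\ge1$. With probability at least $1-Ce^{-cK}$,*
$$-Ch^2/r-Kr^{1/3}\le\bar G(z,z')\le-ch^2/r+Kr^{1/3}.$$

The next lemma lets a path approach a wall at small cost.

**Lemma 2.** *Let $y$ (the foot) and $y'$ (the head) be cells $r$ columns apart, in either order. Suppose $h(y')-h(y)=Kr^{2/3}$ with $C\le K\le cr^{1/3}$. With probability at least $1-Ce^{-cK}$ they are joined by a path, called a ramp, with $\bar w\ge-CK^3r^{1/3}$, whose cells $z$ at $d$ columns from the foot satisfy*
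$$\max\{0,\,d^{2/3}-\Lambda\}\le h(z)-h(y)\le\Lambda(d+1)^{2/3},\qquad\Lambda=C(K+\log r)^3 .$$

By a union bound, w.h.p. all ramps with $K$ of order $\log^2n$ exist in the box $[-n,2n]^2$. Also, w.h.p. all pairs of distinct cells $z\le z'$ in this box satisfy
$$\bar G(z,z')\le-c\,\frac{h(z'-z)^2}{|z'-z|}+\ell\,|z'-z|^{1/3}.\tag{10}$$

Let $W_n$ be the maximum of $\bar w$ over paths from $0$ to $z_n=(n,\lceil\kappa n\rceil)$ that stay in $\{h\ge0\}$. Define $W_n^*$ in the same way, after replacing the weights in column 0 by independent geometric variables of mean $1/u$.

**Proposition 3.** *The laws of $W_n/(\sigma n^{1/3})$ and $W^*_n/(\sigma n^{1/3})$ converge to $F_4$ and $F_1$, respectively. In both problems, w.h.p. some maximizing path has offsets at most $n^{0.68}$.*

These three statements are proved in the appendices.

### B. Stationary comparison

Let $u\le\beta$ and $u<\beta_c$. Add a row $j=0$ of independent geometric weights of mean $\lambda(1,0)$, and increase the diagonal weights to geometric variables of mean $1/u$. For $u=\beta$ they are unchanged. Let $H(z)$ be the resulting passage time from $0$ to $z$ within $\{0\le j\le i\}$.

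We use the Burke property; see [13] for its exponential version. If $U,U',w$ are independent geometric variables with means $\lambda(1,0)$, $1/u$ and $1/p$, then $w+(U-U')^+$ and $w+(U'-U)^+$ are independent and distributed as $U$ and $U'$. Apply this cell by cell. It shows that the increments of $H$ along any one column are independent copies of $U'$, and those along any one row are independent copies of $U$.

**Lemma 4.** *W.h.p. the following hold in columns $\le n$.*

*(a) $|\bar H(z')-\bar H(z)|\le\ell|z'-z|^{1/2}$ for $z\le z'$.*

*(b) If a geodesic of $H$ goes from $z$ to $z'$ using only bulk cells after $z$, then $|h(z'-z)|\le\ell|z'-z|^{3/4}$.*

*(c) If a geodesic of $H$ visits the diagonal, its first visit is within distance $\ell$ of the origin, and consecutive visits are within distance $\ell$ of each other.*

*(d) $|\bar H(N,\lfloor\kappa N\rfloor)|\le\ell N^{3/8}$ for $\sqrt n\le N\le n$.*

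*Proof.* For (a), go from $z$ to $z'$ along a row and then a column, and apply Bernstein's inequality. In (b) we have $\bar H(z')-\bar H(z)\le\bar G(z,z')$, so the claim follows from (a) and (10).

A bulk piece from the diagonal back to the diagonal changes the offset in proportion to its length. A bulk piece from row 0 to $(m,m)$ has length at most $2m$ and changes the offset by at least $(1-\kappa)m$. Applying (b) to these pieces without their last cells gives (c).

For (d), put $y=(N,\lfloor\kappa N\rfloor)$ and let $z$ be the last non-bulk cell of its geodesic. By (b), $|z|\le C|h(z)|\le\ell N^{3/4}$. Then (a) and (10) give the upper bound. For the lower bound, take a ramp with $K$ of order $\log^2n$, head $y'$ in column $N$ and foot $(d,1)$, where $d$ is a large power of $\log n$. It lies in the bulk, so $\bar H(y')\ge-\ell N^{1/3}$. Since $|y'-y|\le\ell N^{2/3}$, part (a) finishes the proof. ∎

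### C. Onset of growth

**Lemma 5.** *If $\alpha>\alpha_c$, there is $c>0$ such that almost surely $T(j,j)\ge(1+c)j/\alpha$ for all large $j$.*

*Proof.* Let $D(M)$ be the $\omega$-passage time from $(1,1)$ to $(M,M)$ within $\{j\le i\}$, including both endpoints. Then $D(M)/M\to1/\alpha_c$ in probability. For $\beta\ge\beta_c$ this follows from [8, Theorem 4.2(iii)], recalled in Appendix B. For $\beta<\beta_c$ it follows from Lemma 4(a,c) with $u=\beta$. Fix $M$ with $\mathbb E D(M)>M/\alpha$.

Given $m\ge2$, let $X_k$ be the copy of $D(M)$ whose rows and columns lie in $(m+(k-1)M,\,m+kM]$. Put $Y_k=a_{m+(k+1)M}-a_{m+kM}$. Consider the event
$$a_m=a_{m-1}+1,\qquad w_{m,m-1}\ge a_{m+M}-a_m,\qquad\sum_{l=1}^k(X_l-Y_l)\ge0\ \text{ for all }k .$$
The three conditions are independent and have positive probabilities, the last because the walk has positive drift. By ergodicity the event almost surely occurs for some $m$.

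For this $m$, the first two conditions give $T(m,m)\ge a_{m+M}$. Induction with (P1) then gives
$$T(m+kM,m+kM)\ge a_{m+M}+X_1+\dots+X_k\ge a_{m+(k+1)M}.$$
The claim follows from the law of large numbers, since $T(j,j)$ increases with $j$. ∎

By (P1), $\Omega$ therefore contains a cone $\{j_0\le j\le i\le(1+c)j\}$, with a smaller $c$ and a random finite $j_0$. In particular, the term $a_i$ in (3) matters for only finitely many $i$. Induction in (3) shows that $T\le H+O(1)$ almost surely. Hence, for each $u$ allowed in Sec. IV B, w.h.p.
$$T\le H+\ell .\tag{11}$$

There is a converse when $u=\beta$.

**Lemma 6.** *Let $\alpha>\alpha_c$ and $u=\beta<\beta_c$. W.h.p. the following holds for all $y$ in columns $\le n$. Suppose the $H$-geodesic to $y$ last visits the diagonal in a column $\ge n^{0.2}$. Suppose also that, from this visit on, $H(i,j)\ge a_{i+1}+n^{0.2}$ at every cell from which it steps to the right. Then $T(y)\ge H(y)-n^{0.2}$.*

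*Proof.* By Lemma 4(a,c), the geodesic has a diagonal cell $z$ in a column between $n^{0.1}$ and $2n^{0.1}$, and $H(z)\le n^{0.2}$. Start the clock at $z$. It is at least $H-n^{0.2}$ along the geodesic. Up to the last diagonal visit the geodesic lies in the cone, hence in $\Omega$. Rule (P1) applies to the rest. ∎

## V. Asymptotic behaviors for $p<1$

We now prove the Theorem. Fix an arrival sequence for which Lemma 5 holds almost surely in the weights and, for all large $n$,
$$\Big|a_{i'}-a_i-\frac{i'-i}\alpha\Big|\le\sqrt{i'-i}\,\log^2n\qquad(0\le i<i'\le2n).\tag{12}$$
Almost every sequence qualifies. Put $n=A_t$. Then $t=n/\alpha+O(\ell\sqrt n)$ and
$$a_{i+1}\le t-d/\alpha+\ell\sqrt d\qquad(d=n-i\ge1).\tag{13}$$

For $\alpha<p$ take $u$ from (5). By (1) and (8),
$$R_t=u\,[\,t-\lambda(n,n-L_t)\,].$$
Given $\tau=O(\sqrt t)$, let $k$ be the least integer with $\lambda(n,k)\ge t-\tau$, and put $v=(n,k)$. Since $\lambda(1,\kappa)\le1/\alpha<\lambda(1,1)$, the ratio $k/n$ has a limit in $[\kappa,1)$. Equation (4) becomes
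$$R_t>u\tau\iff T(v)>t,\qquad t-\lambda(v)=\tau+O(1).\tag{14}$$

### A. Tracy–Widom regime

In cases (i) and (ii) we have $\lambda(1,\kappa)=1/\alpha$, so that
$$\lambda(i,j)=i/\alpha+h(i,j)/u .\tag{15}$$
Take $\tau=\Gamma t^{1/3}x/u=\sigma n^{1/3}(x+o(1))$. Then $|h(v)|\le\ell\sqrt n$. We use the scales
$$r=\lfloor n^{0.8}\rfloor,\qquad b=r^{2/3}\log^2n,\qquad N=\lfloor n^{0.7}\rfloor .$$
Both $\ell\sqrt n$ and $\ell N^{3/4}$ are $o(b)$. A ramp over about $r$ columns with offset difference of order $b$ costs at most $\ell r^{1/3}=o(n^{0.3})$.

We shall bound $T(v)$ by straight-wall problems at offsets $-b$ and $+b$. In case (ii), the weights in their first column will be the increments of $H$ along column $N$, extended by independent copies above the diagonal. These are independent of the later columns, so the problems are copies of $W^*$. By Lemma 4(a,d),
$$|\bar H(y)|\le n^{0.3}\quad\text{for $y$ in column $N$ with }|h(y)|\le2b .\tag{16}$$
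All statements below hold w.h.p.

*Upper bound.* If $z=(i,j)\in\Omega$ and $i\le n$, then $a_i\le T(z)\le\lambda(z)+\ell\sqrt n$, by (11) and Lemma 4(a). With (12) and (15) this gives $h(z)\ge-b$.

Suppose $T(v)>t$, so that $\bar T(v)\ge-Cn^{1/3}$, where $C$ may depend on $x$. Rule (P2) gives a path $\pi$ in $\{h\ge-b\}$ with
$$\bar T(v)=\bar T(m,m)+\bar w(\pi).\tag{17}$$

In case (i), apply (11) and Lemma 4(a) with a parameter $u'$ such that $u<u'<\min\{\beta,\beta_c\}$. Since $J(u')>J(u)$, we obtain $\bar T(m,m)\le-cm+\ell$. Then (10) and (17) force $m\le\ell n^{1/3}$.

Let $y_-$ be the cell of column $-r$ with offset in $(-b-1,-b]$, and put $y_+=y_-+z_{n+2r}$. Extend $\pi$ at both ends by ramps with feet $y_-$ and $y_+$. The extended path competes in the translate of $W_{n+2r}$ based at $y_-$. Calling that variable $W^+$, we get
$$\bar T(v)\le W^++Cn^{0.3}.\tag{18}$$

In case (ii) we have $\bar T(m,m)\le\ell\sqrt m$. If $m\ge N$, then (10) would bound (17) by
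$$\ell\sqrt m-cm^2/n+\ell n^{1/3}\le-cn^{0.4},$$
which is impossible. So $m<N$, and $\pi$ leaves column $N$ at a cell $y$ with $h(y)\ge-b$ and $T(y)\le H(y)+\ell$.

Let $y_-$ be the cell of column $N$ with offset in $(-b-1,-b]$. Go up from $y_-$ to $y$, follow $\pi$ to $v$, and take a ramp to the foot $y_-+z_{n-N+r}$. With (16), this gives (18) for a copy $W^+$ of $W^*_{n-N+r}$.

Put $F=F_4$ in case (i) and $F=F_1$ in case (ii). Proposition 3 and (14) yield
$$\limsup_{t\to\infty}\mathbb P(T(v)>t)\le1-F(x).\tag{19}$$

*Lower bound.* Now let $y_-$ have offset in $[b,b+1)$, and lie in column $r$ in case (i) and in column $N$ in case (ii). Let $W^-$ be the corresponding wall problem from $y_-$ to a cell $y_+$ in column $n-r$. By Proposition 3 it has a maximizing path with offsets at most $2n^{0.68}$. This path lies below the diagonal.

Let $y=y_-$ in case (i). In case (ii), let $y$ be the cell at which this path leaves column $N$. We first bound $T(y)$ from below.

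In case (i), put $i_1=\lfloor n^{0.3}\rfloor$ and $y_0=(i_1,\lceil(1-\epsilon)i_1\rceil)$. For a small fixed $\epsilon$, Lemma 5 gives $y_0\in\Omega$ and $T(y_0)\ge i_1/\alpha+ci_1$. Take the ramp with foot $y_0$ and head $y$. It lies below the diagonal, because $\ell(d+1)^{2/3}<\epsilon i_1-1+(1-\kappa)d$ for all $d\ge0$.

Every initial part of this ramp has $\bar w\ge-\ell r^{1/3}$, by (10) applied to the remaining part. By (15) and Lemma 2, the clock in column $i=i_1+d$ is therefore at least
$$i/\alpha+ci_1+d^{2/3}/u-\ell r^{1/3}.$$
This exceeds $a_{i+1}$ by (12). Rule (P1) gives $y\in\Omega$ and $\bar T(y)\ge-Cn^{0.3}$.

In case (ii), Lemma 4(b) shows that the last bulk piece of the $H$-geodesic to $y$ has offsets at least $b/2$. It therefore starts on the diagonal, in a column $\ge b/2$. Along it,
$$H(i,j)\ge i/\alpha+b/(2u)-\ell\sqrt n\ge a_{i+1}+n^{0.2}.$$
Lemma 6 gives $T(y)\ge H(y)-n^{0.2}$.

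In both cases, continue from $y$ along the maximizing path to $y_+$, and then along the ramp with head $y_+$ and foot $v$. This path lies in the bulk. Its clock at $v$ is at least $\lambda(v)+W^--Cn^{0.3}$, where we use (16) in case (ii). Fix $\delta>0$. On the event $W^->\sigma n^{1/3}(x+\delta)$, this clock exceeds $t+\frac12\sigma\delta n^{1/3}$.

It remains to check that the path lies in $\Omega$ on this event. Consider a cell $z$ of the path in column $i=n-d$, with $d\ge1$. Before the ramp, $h(z)-h(v)\ge b/2$. On the ramp, $h(z)-h(v)\ge\max\{0,d^{2/3}-\ell\}$. In particular $|v-z|\le2d$. By (10) and (15), the clock at $z$ is at least
$$t+\tfrac12\sigma\delta n^{1/3}-d/\alpha+\frac{h(z)-h(v)}u-\ell d^{1/3}.$$
On both parts of the path this exceeds the right side of (13). Rule (P1) gives $T(v)>t$. Hence
$$\liminf_{t\to\infty}\mathbb P(T(v)>t)\ge1-F(x+\delta).$$
Letting $\delta\to0$ and using (14) and (19) proves (i) and (ii).

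### B. Gaussian regime

In case (iii) we have $u=\beta$ and $\lambda(1,\kappa)<1/\alpha$. Take $\tau=x\sqrt t/\beta$. Then
$$h(v)=\beta\,[1-\alpha\lambda(1,\kappa)]\,t+o(t).$$
By Lemma 4(d), $\bar H(v)$ is, up to $o(\sqrt t)$, a sum of $h(v)+O(1)$ centered independent geometric variables of variance $(1-\beta)/\beta^2$. Thus
$$\beta\bar H(v)/\sqrt t\Rightarrow\mathcal N(0,\Delta).$$
In view of (11) and (14), it suffices to show that w.h.p. $H(v)\ge t+2n^{0.2}$ implies $T(v)>t$.

By Lemma 4(b), the last bulk piece of the geodesic to $v$ starts on the diagonal, in a column of order $n$. For a cell $z$ of this piece in column $i=n-d<n$, Lemma 4(a,b) gives
$$H(z)\ge H(v)-\lambda(1,\kappa)\,d-\ell d^{3/4}.$$
Combining this with (13), we find
$$H(z)-a_{i+1}\ge H(v)-t+cd-\ell d^{3/4}\ge H(v)-t-\ell .$$
Lemma 6 now gives $T(v)\ge H(v)-n^{0.2}>t$. This proves (iii).

### C. Bounded regime

Let $\alpha>p$ and take $c$ from Lemma 5. Choose $0<\epsilon<c/2$ with $(1+\epsilon)/\alpha<1/p$. For large $i$ we have $a_i\le(1+\epsilon)i/\alpha$. The walk
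$$d\mapsto\sum_{i=m+1}^{m+d}\Big(w_{im}-\frac{1+\epsilon}\alpha\Big)$$
has positive drift, so it stays above $-cm/(3\alpha)$ with probability tending to 1 as $m\to\infty$. Almost surely this happens for infinitely many $m$.

For a large such $m$, Lemma 5 and (P1) show that $\Omega$ contains all of row $m$. Thus $A_t-L_t\le m-1$ at all late arrival times. Since $A_t-L_t$ is a nondecreasing integer sequence, it is eventually constant. This proves (iv). ∎

## VI. Conclusion

For $0<p<1$ and $\alpha\ne p$, we have determined how accurately the arrivals fix the length of an initially empty EQP in the divergent phase. When $\alpha<p$ and $\beta<u_\alpha$, the error is Gaussian, as the picture of a randomly walking domain wall suggests. When $\alpha<p$ and $\beta\ge u_\alpha$, the arrivals account for the whole Gaussian fluctuation, and a Tracy–Widom term remains. Two such queues fed by the same arrivals differ in length by order $t^{1/3}$, although each length fluctuates by order $t^{1/2}$.

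We have not treated the line $\alpha=p$, where the wall becomes horizontal. We have also not proved convergence of moments, which would give a $t^{1/3}$ correction to $\langle L_t\rangle$.

## Appendix A: Derivation of Lemmas 1 and 2

### 1. Tail bounds

We use the exponential identity of Rains and the method of Emrah, Janjigian and Seppäläinen [14]. Take $z=(1,1)$ and $z'=(i,j)$. Bounded shifts of $r$, $h$ and $\lambda$ are absorbed in the constants. For small $s$ put
$$\lambda_s(i,j)=\frac{i}{1-e^sq/(1-u)}+\frac j{1-e^{-s}(1-u)} .$$
Then $\lambda_0=\lambda$, $\partial_s\lambda_s|_{s=0}=-(1-u)h/u^2$, and $cr\le\partial_s^2\lambda_s\le Cr$.

Let $G^{s,s'}$ be the passage time from $0$ to $z'$ when the horizontal and vertical axes carry geometric weights with means $\lambda_s(1,0)$ and $\lambda_{s'}(0,1)$. Then
$$\mathbb E\,e^{(s'-s)G^{s,s'}}=\exp\int_s^{s'}\lambda_\zeta(z')\,d\zeta .\tag{A1}$$
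To see this, write $G^{s,s'}$ as the sum of the horizontal axis weights and the increments along column $i$. The exponential of the first sum tilts the parameter $s$ to $s'$. After the tilt, the increments are independent geometric variables by the Burke property. Evaluating the two factors gives (A1).

Since $G\le G^{s,s'}$, choosing $(s,s')=(0,\theta)$ or $(-\theta,0)$ according to the sign of $h$ gives
$$\log\mathbb Ee^{\theta\bar G}\le-c|h|\theta^2+Cr\theta^3+C .$$
Markov's inequality with $\theta=\epsilon\max\{|h|/r,\,r^{-1/3}\}$, for a small constant $\epsilon$, proves the upper bound in Lemma 1.

For the fixed slope $\kappa$, Ref. [15] gives $\mathbb P(\bar G\le-Kr^{1/3})\le e^{-cK^3}$ for large $r$ and $C\le K\le cr^{1/3}$. Since always $\bar G\ge-Cr$, this proves the lower bound when $j=j_0:=\lfloor\kappa i\rfloor$. The same trivial bound lets us assume that $|h|/r$ and $Kr^{-2/3}$ are small.

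Suppose $h>0$, and put $s=C_1(h/r+\sqrt K\,r^{-1/3})$ and $\theta=s/8$, with $C_1$ large. Let $E$ be the event that some maximizing path of $G^{s,s}$ starts vertically. Increasing the vertical weights preserves this event, so on $E$ we have $G^{s,s-2\theta}\le G^{s-4\theta,s-2\theta}$. The Cauchy–Schwarz inequality and (A1) give
$$\mathbb P(E)\le\exp\frac12\Big(\int_{s-4\theta}^{s-2\theta}\lambda_\zeta\,d\zeta-\int_{s-2\theta}^{s}\lambda_\zeta\,d\zeta\Big)\le e^{-crs^3}\le e^{-cK}.$$

Off $E$, the stationary geodesic to $(i,j)$ meets the geodesic from $z$ to $(i,j_0)$. Exchanging their ends, as in [16], gives
$$G(z,(i,j))-G(z,(i,j_0))\ge G^{s,s}(i,j)-G^{s,s}(i,j_0).$$
The right side is a sum of $j-j_0$ independent geometric variables of mean $1/u+O(s)$. Except with probability $Ce^{-cK}$, it falls short of $(j-j_0)/u$ by at most
$$C\big(sh+\sqrt{Kh}+K\big)\le C\big(h^2/r+Kr^{1/3}\big).$$
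For $h<0$, exchange the roles of the axes and take $s<0$. Rescaling $K$ completes the proof of Lemma 1.

### 2. Transversal fluctuations

Let $I_k$ be the set of cells in column $r$ with offsets between $kr^{2/3}$ and $(k+1)r^{2/3}$. For $|k|\le Cr^{1/3}$ we claim that
$$\mathbb P\Big(\max_{y\in I_k}\bar G(0,y)>-ck^2r^{1/3}\Big)\le Ce^{-ck^2}.\tag{A2}$$
From the maximizing $y$, step right and continue to a fixed cell $y'$ of column $2r$ in the same offset range. This continuation uses independent weights. By Lemma 1 its centered weight is at least $-Cr^{1/3}$ with probability at least $1/2$. The upper bound of Lemma 1 for $\bar G(0,y')$ then gives (A2). The same argument applies to passage from an interval to a point.

Now let $z,z'$ be $r$ columns apart, with $|h(z'-z)|\le1$. We claim that
$$\mathbb P\big(\text{their geodesic has a cell with }|h-h(z)|>Kr^{2/3}\big)\le Ce^{-cK}.\tag{A3}$$
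For cells in the middle column, this follows by summing (A2) over $|k|\ge cK$ for both halves of the path, and using the lower bound for $\bar G(z,z')$.

The other columns are handled by the chaining argument of [17]. Bisect the column range repeatedly. At level $l$, each of the at most $2^l$ pieces of the geodesic lies between two geodesics whose endpoints are at the current upper and lower offset bounds. Apply the middle-column estimate to these, with $K+C_1l$ in place of $K$. For large $C_1$ the total failure probability is at most
$$\sum_lC2^le^{-c(K+C_1l)}\le Ce^{-cK}.$$
The accumulated offset is at most $C\sum_l(K+C_1l)(2^{-l}r)^{2/3}\le CKr^{2/3}$. Rescaling $K$ gives (A3).

### 3. Ramps

Put $d_l=\lfloor2^{-l}r\rfloor$ and $b_l=(K+l)d_l^{2/3}$ for $0\le l\le l_*$, where $l_*$ is the last index with $d_l\ge C_1(K+l)^3$. Let $y_l$ be the cell $d_l$ columns from the foot, on the side of the head, with relative offset in $[b_l,b_l+1)$. Thus $y_0$ is the head. For large $C_1$, consecutive cells $y_l$ are ordered coordinatewise, and we join them by geodesics.

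By the ordering of geodesics, (A3) and Lemma 1, the piece between $y_l$ and $y_{l+1}$ has relative offsets in $[b_{l+1}/2,\,2b_l]$ and satisfies
$$\bar w\ge-C(K+l)^2d_l^{1/3},$$
except with probability $Ce^{-c(K+l)}$.

Join $y_{l_*}$ and the foot by the path that goes first up and then right. Its relative offsets are nonnegative and its length is at most $C(K+\log r)^3$. Since weights are positive, its cost is at most a constant times this length. Summing the costs and the failure probabilities proves Lemma 2.

## Appendix B: Derivation of Proposition 3

We use two published results. The first is [8, Theorem 4.2(iii)]. Consider the passage time between $(1,1)$ and $(n,n)$ on one side of the diagonal. Let the geometric weights have failure probability $q$ off the diagonal and $\gamma\sqrt q$ on it. Centered by $g(n,n)$ and divided by $\sigma n^{1/3}$, with $\sigma$ evaluated at $u=\beta_c$, this passage time converges to $F_4$ for $0\le\gamma<1$ and to $F_1$ for $\gamma=1$.

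The second is the convergence of geometric last passage percolation, in any fixed direction, to the Airy sheet [11]. Put $\xi=2\sigma^2u^2/(1-u)$. Then
$$(x,x')\mapsto\frac{\bar G\big((0,\lfloor\xi xn^{2/3}\rfloor),\,(n,\lfloor\kappa n+\xi x'n^{2/3}\rfloor)\big)}{\sigma n^{1/3}}$$
converges in law, uniformly on compact sets, to a continuous process whose law does not depend on $u$. The constant $\xi$ normalizes the curvature in (9) to $(x-x')^2$. On the same scales, the centered sum of the weights in column 0 of $W_n^*$ converges to a Brownian motion of variance 2, again for every $u$.

We show that the wall problem inherits this independence of $u$, and evaluate it at $u=\beta_c$.

*The case $u=\beta_c$.* Here $\kappa=1$, and $W_n$ is the model of [8] with $\gamma=\sqrt q$. Its limit is $F_4$.

For $W^*_n$ we use a symmetry from [18]. Give the cells failure probabilities $\zeta_i\zeta_j$ off the diagonal and $\gamma\zeta_i$ on it, and subtract 1 from all weights. By the Robinson–Schensted–Knuth correspondence, the probability that the passage time is at most $l$ is proportional to
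$$\sum_{\mu_1\le l}\gamma^{\#\{\text{odd columns of }\mu\}}s_\mu(\zeta)=\sum_{\substack{\nu_1\le l\\ \text{all columns of $\nu$ even}}}s_\nu(\zeta,\gamma).$$
The equality is the branching rule for Schur functions: add one box to each odd column. Thus the law is symmetric in $(\zeta_0,\dots,\zeta_n,\gamma)$. Up to its corner weight, $W_n^*$ has $\zeta_0=1$ and all other parameters equal to $\sqrt q$. Exchanging $\zeta_0$ and $\gamma$ shows that its limit is $F_1$.

*Localization.* We claim that, for large $n$, some maximizing path has offsets at most $X\xi n^{2/3}$, except with a probability that tends to 0 as $X\to\infty$.

Two ramps with a common head in the middle column show that $W_n/n^{1/3}$ and $W_n^*/n^{1/3}$ are bounded below in probability. In $W_n^*$, consider the paths that leave column 0 at a height between $kn^{2/3}$ and $(k+1)n^{2/3}$. By (A2) and Kolmogorov's maximal inequality, all of them have centered weight at most $-ck^2n^{1/3}$, except with probability $Ck^{-3}$. So, with probability close to 1, the maximizing paths leave column 0 below the height $X\xi n^{2/3}/3$.

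Take the geodesic between cells of offset about $X\xi n^{2/3}/2$ in the first and last columns, using column 1 as the first column for $W_n^*$. By (A3), its offsets lie in $[0,X\xi n^{2/3}]$ with probability close to 1. Any excursion of a maximizing path above this geodesic can be replaced by a piece of the geodesic, with no loss of weight. This proves the claim, and with it the last sentence of the proposition.

*Imposing the wall in finitely many columns.* Fix an integer $M$. Let $\Phi_n$ be the maximum of $\bar w/(\sigma n^{1/3})$ over paths from $0$ to $z_n$ that leave each column $\lfloor kn/M\rfloor$, $1\le k<M$, at an offset in $[0,X\xi n^{2/3}]$. In the starred problem, use the modified column 0 and impose this condition for $k=0$ as well.

The variable $\Phi_n$ is a maximum, over a compact set of scaled crossing points, of a sum of $M$ independent slab passage times. In the starred problem an independent random walk is added. Hence $\Phi_n$ converges in law to a variable $\Phi$ whose law depends on $M$, $X$ and the choice of problem, but not on $u$.

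Let $Z_n$ denote $W_n$ or $W^*_n$ divided by $\sigma n^{1/3}$. Given $\epsilon>0$, localization provides $X$ such that, for every $M$ and $x$,
$$\limsup_n\mathbb P(Z_n>x)\le\mathbb P(\Phi\ge x)+\epsilon.\tag{B1}$$

For the converse, take a small $\eta>0$ and put $r=\lfloor\eta n\rfloor$ and $K=\eta^{-1/18}$. In the unstarred problem, take a ramp from $0$ to offset about $Kr^{2/3}$ in column $r$. Continue along a translate of the maximizing path of $\Phi_{n-2r}$, and finish with a ramp to the foot $z_n$. Except with probability $Ce^{-cK}$, the ramps cost at most $C\eta^{1/6}n^{1/3}$.

In the starred problem, replace the first ramp by a vertical piece of column 0 of height about $Kr^{2/3}$, and use $\Phi_{n-r}$. The centered weight of this piece has variance $O(\eta^{11/18}n^{2/3})$.

The middle part consists of $M$ geodesics whose endpoints have offsets at least $Kr^{2/3}-C$. By ordering and (A3), it stays in $\{h\ge0\}$ except with probability
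$$CM\exp\big(-cK(\eta M)^{2/3}\big).$$
Choose $\eta$ small and then $M$ large. With $\theta=(1-2\eta)^{1/3}$ or $(1-\eta)^{1/3}$, respectively, we obtain $\theta\ge1-\epsilon$ and, for every $x$,
$$\liminf_n\mathbb P(Z_n>x)\ge\mathbb P(\theta\Phi>x+\epsilon)-\epsilon.\tag{B2}$$

*Comparison.* Choose $X$, $\eta$ and $M$ so that (B1) and (B2) hold both for the given $u$ and for $u=\beta_c$. For the latter the limit law $F$ is known. Eliminating $\Phi$ gives, for the given $u$,
$$1-F\Big(\frac{x+2\epsilon}\theta\Big)-2\epsilon\le\liminf_n\mathbb P(Z_n>x)\le\limsup_n\mathbb P(Z_n>x)\le1-F(\theta x-2\epsilon)+2\epsilon .$$
Since $F$ is continuous, letting $\epsilon\to0$ proves Proposition 3.
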